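# UNBALANCED STARTING POINTS AND LIMITING DETECTORS FOR ILL-POSED CONIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the starting point can change the answer that the homogeneous self-dual method of Nesterov, Todd and Ye gives on an ill-posed conic problem. Fixed starting points are all equivalent up to constant factors, and on some semidefinite problems all of them give a wrong answer.

We then multiply the primal half of the starting point by a factor $\lambda$, which tends to zero as the path parameter $\mu$ grows, at a rate set by an error bound for the primal constraints. For every cone and barrier, with no constraint qualification, the limiting behavior of the variable $\tau$ now tells whether the primal problem is strongly infeasible, is weakly infeasible, is unbounded along a ray, or has an optimal solution. On feasible problems the objective values tend to the primal optimal value, even when there is a duality gap. For semidefinite problems of order $n\ge2$, the classification holds for all data exactly when $\lambda\mu^{2^{n-1}-1}\to0$.

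For semialgebraic cones, the usual stopping tests give the right verdict in $O(\sqrt\nu\ln\frac1\lambda)$ iterations, where $\nu$ is the barrier parameter. This requires the tolerance $\epsilon$ to be below a threshold and $\lambda$ to be below a power of $\epsilon$, both depending on the instance. As a by-product, two feasible dual problems have no duality gap if their homogenized constraints have Hölder error bounds whose exponents sum to more than one.

## 1 Introduction

Ye, Todd and Mizuno [18] introduced the homogeneous self-dual model for linear programming, and Nesterov, Todd and Ye [11] developed it for arbitrary convex cones. The path-following methods of [11] drive a parameter $\mu$ to infinity while keeping the product of two scalar variables, $\tau$ and $\kappa$, proportional to $\mu$. If the problem and its dual have optimal solutions with no duality gap, then $\tau$ grows linearly. If one of them has a Farkas certificate of infeasibility, then $\kappa$ does.

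This leaves out weak infeasibility, unattained optima and duality gaps. Luo, Sturm and Zhang [8] and de Klerk, Roos and Terlaky [5] drew partial conclusions about these cases from the limiting behavior of the path. Karimi and Tunçel [4] note that the output of their related method does not separate them. The splitting method of Liu, Ryu and Yin [6] recognizes some of them but not all. The complete procedures of Permenter, Friberg and Andersen [12] and of Lourenço, Muramatsu and Tsuchiya [7] use facial reduction, and need exact solutions of a sequence of auxiliary problems.

In the bounds of [11] the starting point appears only under a logarithm. We ask whether it can affect the *answer*, and whether it can be chosen so that the answer is right in every case.

No fixed starting point achieves this. It is enough, however, to shrink the primal half of the starting point as the accuracy increases, leaving the model and the search directions as they are. If it shrinks fast enough relative to an error bound for the primal constraints, the limiting behavior of the iterates identifies the feasibility pattern and the optimal value of the primal problem. For semialgebraic cones, $\tau$ alone separates all six patterns. We determine the exact worst-case rate of shrinking for semidefinite programming, and show that no single rate serves all cones. These results are asymptotic: we do not bound the accuracy at which the verdict becomes correct, and we do not produce finite certificates of weak infeasibility.

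The closest earlier work is by Tsuchiya, Lourenço, Muramatsu and Okuno [16, 17], on non-homogeneous infeasible methods for semidefinite programming. They show that suitably modified objective values converge to a number between the two optimal values, determined by the ratio of the initial perturbations. Varying this ratio sweeps out the whole gap when both singularity degrees are one, but not in general. The observation that the ratio matters is theirs. The principle that constraints should be tightened faster than a regularization is removed is classical [2, 15]. Our contribution is to show that the homogeneous model carries out this principle by itself, that $\tau$ then classifies the problem, and how small the starting point has to be.

Section 2 recalls the model, and Section 3 proves the basic estimates. Sections 4 and 5 analyze the output for arbitrary and for semialgebraic cones. Section 6 shows that our conditions are sharp and treats fixed starting points. Section 7 derives the bound on the duality gap. An asterisk refers to the 1996 version of [11]: thus $T^*5$, $L^*3$ and $(6.3)^*$ are its Theorem 5, Lemma 3 and formula (6.3).

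## 2 The shifted problem and unbalanced starting points

Let $K$ be a closed, pointed convex cone with nonempty interior in a Euclidean space, and let $F$ be a $\nu$-self-concordant logarithmically homogeneous barrier for it. We study the pair

$$\text{(P)}\quad p^*:=\inf\{\langle c,x\rangle: Ax=b,\ x\in K\},$$

$$\text{(D)}\quad d^*:=\sup\{\langle b,y\rangle: A^Ty+s=c,\ s\in K^*\}.$$

**Assumption 1** *The rows of $A$ are linearly independent, and $b\ne0$.*

In [11] it is also assumed that $c\notin\operatorname{Im}A^T$. The central path and the methods are defined without this, and we need it only in Section 7.

Problem (P) is *strongly infeasible* if $A^T\hat y+\hat s=0$ and $\langle b,\hat y\rangle=1$ for some $\hat y$ and some $\hat s\in K^*$. It is *weakly infeasible* if it is infeasible but not strongly so. An *improving ray* is a vector $\hat x\in K$ with $A\hat x=0$ and $\langle c,\hat x\rangle=-1$.

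Choose $x_0\in\operatorname{int}K$, $s_0\in\operatorname{int}K^*$ and $\tau_0,\kappa_0>0$. We take $y_0=0$, which only translates $y$. The shifted set $\mathcal F$ consists of the points $z=(x,y,s,\tau,\kappa)$ with $x\in K$, $s\in K^*$, $\tau,\kappa\ge0$ and

$$A(x-x_0)=(\tau-\tau_0)b, \tag{2.1}$$

$$A^Ty+s-s_0=(\tau-\tau_0)c, \tag{2.2}$$

$$\kappa-\kappa_0=\langle b,y\rangle-\langle c,x-x_0\rangle. \tag{2.3}$$

Put $\mu=\mu(z):=(\langle s,x\rangle+\tau\kappa)/(\nu+1)$ and $\mu_0:=\mu(z_0)$. By $L^*1$,

$$\langle s_0,x\rangle+\kappa_0\tau+\langle s,x_0\rangle+\kappa\tau_0=(\nu+1)(\mu+\mu_0). \tag{2.4}$$

Fix $e\in\operatorname{int}K$. For $\lambda\in(0,1]$, our starting point is

$$x_0:=\lambda e,\qquad\tau_0:=\lambda,\qquad s_0:=-F'(e),\qquad\kappa_0:=1. \tag{2.5}$$

It lies on the central path, with $\mu_0=\lambda$. Dividing all variables by $\sqrt\lambda$ gives the normalization $\mu_0=1$ of [11].

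By a *path-following method* we mean a scheme whose iterates $z_k\in\mathcal F$ satisfy, for constants $\omega,\theta>0$,

$$\tau\kappa\ge\omega\mu \tag{2.6}$$

and

$$\mu(z_k)\ge\lambda\exp\{\theta k/\sqrt{\nu+1}\},\qquad\mu(z_{k+1})\le2\mu(z_k). \tag{2.7}$$

For every cone, scheme $(4.9)^*$ has the first two properties by $L^*3$ and $T^*5$. To obtain the third, end each predictor step as soon as the proximity reaches $\Delta_1$ or $\mu$ doubles.

The stopping tests $(6.3)^*$ and $(6.13)^*$, for optimality and for infeasibility, are

$$\max\{1/\tau,\ (\nu+1)\mu/\tau^2\}\le\epsilon, \tag{2.8}$$

$$\kappa\ge\max\{1/\epsilon,\ \tau/\epsilon\}. \tag{2.9}$$

The value reported at $z$ is $v:=\langle c,x\rangle/\tau$.

It costs nothing to allow slightly more general starting points. Fix compact neighborhoods $\mathcal X$ of $(e,1)$ and $\mathcal S$ of $(-F'(e),1)$, contained in the interiors of $K\times R_+$ and $K^*\times R_+$ respectively.

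**Definition 1** *A starting point has* size $\lambda\in(0,1]$ *if $(x_0,\tau_0)\in\lambda\mathcal X$ and $(s_0,\kappa_0)\in\mathcal S$. A point of the corresponding set $\mathcal F$ is* regular *if it satisfies (2.6) and $\mu\ge\lambda$.*

Every iterate of a path-following method started from (2.5) is regular. In a sequence of regular points, each term may have its own starting point and its own $\lambda$.

The letters $C,C_1,C_2$ denote positive constants. They may depend on the problem and on $\nu,\omega,\mathcal X,\mathcal S$, but not on $\lambda$ or $z$. We write $f\asymp g$ when $g/C\le f\le Cg$. For sequences, this is required from some index on.

## 3 The error modulus and basic estimates

Let $\mathcal L:=\{x:Ax\in Rb\}$ be the subspace defined by the homogenized primal equations.

**Definition 2** *The* error modulus *of (P) is*

$$\psi(t):=t+\max\{\operatorname{dist}(x,K\cap\mathcal L):\ x\in K,\ \|x\|\le1,\ \operatorname{dist}(x,\mathcal L)\le t\}.$$

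*For a regular point we put*

$$\zeta:=\mu\,\psi(\lambda/\mu). \tag{3.1}$$

Clearly $\zeta\ge\lambda$. By compactness, $\psi(t)\to0$ as $t\to0$. Hence, for any problem and any $\mu$, we can make $\zeta$ as small as we like by decreasing $\lambda$.

We use two known facts. The first is that a semialgebraic function of one variable that is not eventually zero is asymptotic to a nonzero multiple of a rational power, both at $0^+$ and at $+\infty$ [1]. So if $K$ is semialgebraic, there is a $\gamma\in(0,1]$ such that

$$\psi(t)\le Ct^\gamma\quad(0<t\le1),\qquad\text{whence}\qquad\zeta\le C\lambda^\gamma\mu^{1-\gamma}. \tag{3.2}$$

The second is Sturm's error bound [13]. For the cone $S^n_+$ of positive semidefinite matrices, (3.2) holds with $\gamma=2^{-d}$, where $d\le n-1$ is the degree of singularity of $\mathcal L$.

**Lemma 1** *Let $z$ be a regular point.*

1. *We have $\tau\kappa\asymp\mu$, $\ \|x\|+\tau\le C\mu$ and $\|y\|+\|s\|+\kappa\le C\mu/\lambda$. In particular, $\kappa\ge1/C$ and $\tau\ge\lambda/C$.*

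2. *For every feasible point $\hat x$ of (P),*
$$\langle s,\hat x\rangle+\kappa+\langle c,x\rangle-\tau\langle c,\hat x\rangle\le C_1(1+\|\hat x\|). \tag{3.3}$$

3. *There are $\tilde x\in K$ and $\tilde\tau\in R$ such that*
$$A\tilde x=\tilde\tau b,\qquad\|\tilde x\|\le\|x\|,\qquad\|x-\tilde x\|+|\tau-\tilde\tau|\le C\zeta. \tag{3.4}$$

4. *If (P) is infeasible, then $\tau\le C\zeta$. If $p^*$ is finite, then*
$$\langle c,x\rangle\ge\tau p^*-C\zeta. \tag{3.5}$$

**Proof:**
1. We have $\omega\mu\le\tau\kappa\le(\nu+1)\mu$. Since $\mu_0\le C\lambda\le C\mu$, each of the four nonnegative terms in (2.4) is at most $C\mu$. This bounds $x,\tau,s$ and $\kappa$. The bound on $y$ follows from (2.2) and Assumption 1.

2. Take the inner product of (2.2) with $\hat x$, and eliminate $\langle b,y\rangle$ by (2.3). This shows that the left-hand side of (3.3) equals
$$\langle s_0,\hat x\rangle+\kappa_0+\langle c,x_0\rangle-\tau_0\langle c,\hat x\rangle.$$

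3. By (2.1), $x-x_0\in\mathcal L$. So, for $C$ large enough, $x/(C\mu)$ has norm at most one and lies within $\lambda/\mu$ of $\mathcal L$. Let $\tilde x$ be the projection of $x$ onto the cone $K\cap\mathcal L$, and define $\tilde\tau$ by $A\tilde x=\tilde\tau b$. Then $\|\tilde x\|\le\|x\|$ and $\|x-\tilde x\|\le C\zeta$. The bound on $\tilde\tau$ follows from
$$(\tau-\tilde\tau)b=A(x-\tilde x)-Ax_0+\tau_0b.$$

4. If (P) is infeasible, then $\tilde\tau\le0$, and so $\tau\le C\zeta$.

Now let $p^*$ be finite. By (3.4), it suffices to show that $\langle c,\tilde x\rangle\ge\tilde\tau p^*$. For $\tilde\tau>0$ this holds because $\tilde x/\tilde\tau$ is feasible. For $\tilde\tau\le0$ and any feasible $\hat x$, the vector $\tilde x-\tilde\tau\hat x$ lies in $K\cap\ker A$, so its cost is nonnegative. It remains to let $\langle c,\hat x\rangle\to p^*$. □

Inequality (3.3) is the primal half of the identity behind $T^*10$; see also [3, 14] on estimating the size of solutions from the iterates. In $T^*10$ it is paired with a dual optimal solution. Here (3.5) takes the place of that solution.

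## 4 Generating the output: arbitrary cones

### 4.1 The optimal value

**Theorem 1** *Let (P) be feasible. Along any sequence of regular points with $\mu\to\infty$ and $\zeta=o(\sqrt\mu)$, we have $v\to p^*$. If $p^*$ is finite, then also $\kappa/\tau\to0$, and test (2.8) is eventually passed for every $\epsilon>0$.*

**Proof:**
Fix a feasible $\hat x$ and put $\hat C:=C_1(1+\|\hat x\|)$. By (3.3) and (2.6),

$$v-\langle c,\hat x\rangle\le\frac{\hat C-\kappa}{\tau}\le\frac{\kappa\max\{\hat C-\kappa,0\}}{\omega\mu}\le\frac{\hat C^2}{4\omega\mu}.$$

Hence $\limsup v\le p^*$, which settles the case $p^*=-\infty$.

Let $p^*$ be finite, and put $r:=\sqrt\mu/\tau$. From (2.6), (3.3) and (3.5),

$$\omega r^2\le\frac\kappa\tau\le\langle c,\hat x\rangle-p^*+\frac{\hat C+C\zeta}{\sqrt\mu}\,r.$$

The coefficient of $r$ tends to zero, so $\limsup\omega r^2\le\langle c,\hat x\rangle-p^*$. As $\hat x$ is arbitrary, $r\to0$. Therefore $\kappa/\tau$, $1/\tau$ and $\zeta/\tau$ all tend to zero, and (3.5) gives $\liminf v\ge p^*$. □

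If $\gamma=1/2$, as for semidefinite problems with degree of singularity one, the hypothesis on $\zeta$ holds whenever $\lambda\to0$, however slowly.

### 4.2 The feasibility pattern

Call a sequence of regular points *admissible* if $\mu\to\infty$ and $\zeta\to0$. Then $\lambda\to0$, so the five behaviors in the next theorem exclude one another. The functional proximity measure of [11] is denoted by $\Omega$.

**Theorem 2** *Along every admissible sequence, $\tau$ behaves as follows.*

| Case | Problem (P) | Behavior of $\tau$ |
|---|---|---|
| 1 | strongly infeasible | $\tau\asymp\lambda$ |
| 2 | weakly infeasible | $\tau\to0$ and $\tau/\lambda\to\infty$ |
| 3 | feasible, with an improving ray | $\tau\asymp1$ |
| 4 | feasible, with no improving ray and no optimal solution | $\tau\to\infty$ and $\tau/\mu\to0$ |
| 5 | has an optimal solution | $\tau\asymp\mu$ |

*In cases 1 and 2,*

$$(A^Ty+s)/\kappa\to0,\qquad\langle b,y\rangle/\kappa\to1. \tag{4.1}$$

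*In case 5, the points $x/\tau$ are bounded and their limit points are optimal. If moreover $\Omega(z)\le\Delta_0<1-\ln2$ along the sequence, these limit points lie in the relative interior of the optimal set.*

**Proof:**
*Infeasible problems.* Lemma 1 gives $\tau\le C\zeta\to0$. Hence $\kappa\to\infty$, and

$$|\langle c,x\rangle|/\kappa\le C\mu/\kappa\le C\tau\to0. \tag{4.2}$$

Dividing (2.2) and (2.3) by $\kappa$ yields (4.1).

If $(\hat y,\hat s)$ certifies strong infeasibility, then (2.1) gives
$$\langle\hat s,x\rangle+\tau=\langle\hat s,x_0\rangle+\tau_0\le C\lambda,$$
so $\tau\asymp\lambda$. Conversely, $(\|y\|+\|s\|)/\kappa\le C\tau/\lambda$. If $\tau/\lambda$ is bounded on a subsequence, then $(y,s)/\kappa$ has a limit point, which is a certificate by (4.1). This proves cases 1 and 2.

*Feasible problems.* With a fixed feasible $\hat x$, inequality (3.3) gives

$$\kappa+\langle c,x\rangle\le C(1+\tau),\qquad\text{and so}\qquad\kappa\le C(1+\mu). \tag{4.3}$$

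Thus eventually $\tau\ge1/C$ and $\tilde\tau\ge\tau/2$. The point $\tilde x/\tilde\tau$ is then feasible, and by (3.4),

$$\left\|\frac{\tilde x}{\tilde\tau}\right\|\le C_2\kappa,\qquad\left\|\frac x\tau-\frac{\tilde x}{\tilde\tau}\right\|\le C\zeta\,\frac\kappa\tau. \tag{4.4}$$

If $\hat x$ is an improving ray, then (2.2) gives $\langle s,\hat x\rangle+\tau=\langle s_0,\hat x\rangle+\tau_0$, so $\tau\asymp1$. Conversely, let $\tau$ be bounded on a subsequence. There $\kappa\ge\mu/C$. By (2.1) and (4.3), any limit point of $x/\mu$ along it lies in $K\cap\ker A$ and has negative cost. So $\tau\to\infty$ whenever there is no improving ray.

If $\hat x$ is optimal, then (3.3) and (3.5) give

$$\langle s,\hat x\rangle+\kappa\le C_1(1+\|\hat x\|)+C\zeta. \tag{4.5}$$

So $\kappa\asymp1$ and $\tau\asymp\mu$. Conversely, let $\kappa$ be bounded on a subsequence. By (4.4), $x/\tau$ is bounded there and its limit points are feasible. They are optimal by Theorem 1. So $\kappa\to\infty$, that is, $\tau/\mu\to0$, whenever there is no optimal solution. This proves cases 3, 4 and 5.

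*The relative interior.* We adapt the usual argument for maximal complementarity (see [5, 8]). Write $\bar x=(x;\tau)$, $\bar s=(s;\kappa)$ and $\bar F(\bar x)=F(x)-\ln\tau$. Then

$$\Omega(z)=\bar F(\bar x)+\bar F_*(\bar s/\mu)+\langle\bar s/\mu,\bar x\rangle.$$

This is the amount by which $\bar F_*(\bar s/\mu)$ exceeds its linearization at $-\bar F'(\bar x)$. By [9, Theorem 4.1.7] it is at least $r-\ln(1+r)$, where $r=\|\bar s/\mu+\bar F'(\bar x)\|^*_{\bar x}$. Hence $r\le r_0$ for a constant $r_0<1$.

Let $\hat x$ be optimal. Since $\hat x\in K$, we have $\|\hat x\|_x\le\langle-F'(x),\hat x\rangle$ by [10, Corollary 2.3.1]. Therefore
$$\langle s,\hat x\rangle\ge(1-r_0)\mu\|\hat x\|_x.$$
By (4.5), $\|\tau\hat x\|_x$ is bounded. The unit Dikin ellipsoid lies in $K$, so $x/\tau-a\hat x\in K$ for some fixed $a\in(0,1)$. For any limit point $x^*$, the point $(x^*-a\hat x)/(1-a)$ is then optimal. Thus every segment from an optimal point to $x^*$ extends beyond $x^*$ within the optimal set. □

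Theorem 1 distinguishes the two possibilities in case 4, a finite unattained value and $p^*=-\infty$. Note that (4.1) is always an approximate certificate of *primal* infeasibility, whereas $T^*11$ promises only a primal or a dual one. Shrinking $(s_0,\kappa_0)$ instead of $(x_0,\tau_0)$ gives the corresponding results for (D).

### 4.3 Inexact data

An arbitrarily small perturbation can change the pattern of an ill-posed problem. Nevertheless, the method may be run on rounded data.

**Proposition 1** *There is a constant $\delta>0$ with the following property. Let $z$ be a regular point for data $(A',b',c')$ and the starting point (2.5), and suppose that these data lie within $\delta\lambda/\mu$ of $(A,b,c)$. Then $z$ is a regular point for $(A,b,c)$ and another starting point of size $\lambda$.*

**Proof:**
For small $\delta$, part 1 of Lemma 1 holds for the perturbed data with uniform constants. With the true data, $z$ therefore violates (2.1) by at most $C\delta\lambda$, and (2.2) and (2.3) by at most $C\delta$. Remove the first error by changing $x_0$, the second by changing $s_0$, and the third by changing $\kappa_0$. These changes have norms at most $C\delta\lambda$, $C\delta$ and $C\delta$. For small $\delta$, the new starting point still has size $\lambda$. □

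So Theorems 1 and 2 apply to such points and describe the *unperturbed* problem.

## 5 Generating the output: semialgebraic cones

In this section $K$ is semialgebraic. The barrier is still arbitrary.

### 5.1 The growth of $\tau$

**Theorem 3** *Let $K$ be semialgebraic and let (P) be feasible. There is a rational number $\alpha\in[0,1]$, $\alpha\ne\frac12$, depending only on (P), such that $\tau\asymp\mu^\alpha$ along every admissible sequence. Moreover:*

- *$\alpha=0$ if (P) has an improving ray;*
- *$0<\alpha<\frac12$ if $p^*=-\infty$ and there is no improving ray;*
- *$\frac12<\alpha<1$ if $p^*$ is finite and not attained;*
- *$\alpha=1$ if $p^*$ is attained.*

*If $p^*$ is finite, then eventually $|v-p^*|\le C\kappa/\tau$, and $x/\tau$ is within $C\kappa/\tau$ of the feasible set.*

**Proof:**
The claim about the feasible set follows from (4.4). If $p^*$ is attained, Theorem 2 gives $\alpha=1$, while (3.3) and (3.5) give $|v-p^*|\le C/\tau\le C\kappa/\tau$.

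Otherwise $\kappa\to\infty$. For large $R$, let

$$p(R):=\min\{\langle c,\hat x\rangle:\ \hat x\text{ feasible},\ \|\hat x\|\le R\}.$$

This function is semialgebraic and satisfies $|p(R)|\le\|c\|R$. It decreases to $p^*$ without reaching it. Hence, for some $a>0$ and some rational $\beta$, one of the following holds:

- $p^*$ is finite, $\ p(R)-p^*\sim aR^\beta$, and $\beta<0$;
- $p^*=-\infty$, $\ p(R)\sim-aR^\beta$, and $0<\beta\le1$.

In both cases $p(a_1R)-p(a_2R)\asymp R^\beta$ for fixed $0<a_1<a_2$.

By (3.4) and (4.4),
$$\langle c,x\rangle\ge\tilde\tau\,p(C_2\kappa)-C\zeta\ge\tau\,p(C_2\kappa)-C\zeta\kappa.$$
Now apply (3.3) to a minimizer defining $p(R)$. This gives

$$(1-C\zeta)\kappa-C_1(1+R)\le\tau\,[\,p(R)-p(C_2\kappa)\,]. \tag{5.1}$$

First take $R=a_1\kappa$, where $a_1:=\min\{1/(2C_1),C_2/2\}$. The left-hand side of (5.1) is eventually at least $\kappa/4$, so $\kappa\le C\tau\kappa^\beta$. Next take $R=2C_2\kappa$ and change signs in (5.1). This gives $\tau\kappa^\beta\le C\kappa$.

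Thus $\tau\asymp\kappa^{1-\beta}$ and $\mu\asymp\kappa^{2-\beta}$, so that

$$\alpha=\frac{1-\beta}{2-\beta}.$$

This number lies in $(\frac12,1)$ when $\beta<0$, and in $[0,\frac12)$ when $\beta>0$. By Theorem 2, it vanishes exactly when there is an improving ray.

Finally, let $p^*$ be finite. By (3.3), eventually $v\le p(a_1\kappa)$, so $v-p^*\le C\kappa^\beta\le C\kappa/\tau$. The lower bound on $v$ follows from (3.5). □

### 5.2 Complexity of obtaining the verdict

Consider the following procedure. Run a path-following method from (2.5), and stop at the first iterate that passes (2.8) or (2.9). Then report:

- *finite value $v$*, if (2.8) holds;
- *unbounded*, if (2.9) holds and $\langle c,x\rangle\le-\kappa/2$;
- *infeasible*, in the remaining case.

Let $\gamma$ be as in (3.2). Put $\sigma:=|2\alpha-1|$ if (P) is feasible, and $\sigma:=1$ if it is not.

**Theorem 4** *Let $K$ be semialgebraic. There is an $\epsilon_0>0$, depending on the instance, such that the following holds whenever $\epsilon\le\epsilon_0$ and $\lambda\le\epsilon^{1/(\gamma\sigma)}$. The procedure stops within*

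$$O\left(\sqrt\nu\,\ln\frac1\lambda\right)$$

*iterations, with a constant depending only on $\theta$, and its verdict on (P) is correct. If $p^*$ is finite, then $|v-p^*|\le C\epsilon$, and $x/\tau$ is within $C\epsilon$ of the feasible set.*

**Proof:**
It suffices to show that the claims eventually hold along any sequence of runs with $\epsilon\to0$. Put $M:=\epsilon^{-(1+\gamma)/\sigma}$, so that $M\le\lambda^{-2}$. By (3.2), all iterates with $\mu\le2M$ satisfy

$$\zeta\le C\lambda^\gamma M^{1-\gamma}\le C\epsilon^{\gamma^2/\sigma}\to0.$$

*Termination.* By (2.7), the first iterate with $\mu\ge M$ is reached in $O(\sqrt\nu\ln\frac1\lambda)$ steps and has $\mu\le2M$. These iterates form an admissible sequence, and along it $\mu^{-\sigma}=o(\epsilon)$.

If (P) is infeasible, then $\tau\to0$ and $1/\kappa\le C\tau/\mu$, so (2.9) holds. If $\alpha<\frac12$, then $1/\kappa\le C\tau/\kappa\le C\mu^{-\sigma}$, so again (2.9) holds. If $\alpha>\frac12$, then $1/\tau\le C\mu/\tau^2\le C\mu^{-\sigma}$, so (2.8) holds. The procedure therefore stops at an iterate with $\mu\le2M$.

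*Correctness.* Let (P) be infeasible. At the stopping iterate $\tau\le C\zeta\to0$, so (2.8) fails. By (4.2), the verdict is "infeasible".

Let (P) be feasible. Since $\tau\le C\mu$ and $\kappa\le C(1+\mu)$, passing either test forces $\mu\to\infty$. So the stopping iterates form an admissible sequence, and Theorem 3 applies to them.

If $p^*$ is finite, then $\kappa/\tau\to0$, so the test passed is (2.8). It implies $\kappa/\tau\le\epsilon$, and the error bounds follow. If $p^*=-\infty$, then $\kappa/\tau\to\infty$, so the test passed is (2.9). Then (4.3) gives $\langle c,x\rangle/\kappa\le-1+C\epsilon$, and the verdict is "unbounded". □

The choice $\lambda=\epsilon^{\ln\ln(1/\epsilon)}$ needs no knowledge of $\gamma$ or $\sigma$. On every instance over a semialgebraic cone it is correct for all sufficiently small $\epsilon$, and it takes $O(\sqrt\nu\ln\frac1\epsilon\ln\ln\frac1\epsilon)$ iterations.

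For a semidefinite problem that is infeasible or has an optimal solution, $\sigma=1$. Taking $\lambda=\epsilon^{2^d}$ then gives $O(2^d\sqrt\nu\ln\frac1\epsilon)$ iterations for small $\epsilon$, whatever the pattern of the dual problem.

## 6 How small the starting point must be

### 6.1 Two families of examples

Let $g$ be continuous and concave on $[0,\infty)$, with $g(0)=0$ and $g>0$ elsewhere. We need a cone $K_0$, a subspace $\mathcal L_0$ and a linear function $u$ with three properties:

(a) $u$ vanishes on $K_0\cap\mathcal L_0$;

(b) the error modulus of $(K_0,\mathcal L_0)$ is at most $Cg$ on $(0,1]$;

(c) for each $t\in(0,1]$ there is an $h(t)\in\mathcal L_0$ with $\|h(t)\|\le C$, $\operatorname{dist}(h(t),K_0)\le t$ and $u(h(t))=g(t)$.

*A three-dimensional cone, for any $g$.* Take

$$K_0:=\operatorname{cl}\{x\in R^3:\ x_1\ge0,\ x_3>0,\ |x_2|\le x_3\,g(x_1/x_3)\},$$

with $\mathcal L_0:=\{x_1=0\}$, $u(x):=x_2$ and $h(t):=(0,g(t),1)$. The function $x_3g(x_1/x_3)$ is nondecreasing in both variables, which gives (a) and (b). Property (c) holds because $(t,g(t),1)\in K_0$.

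*The semidefinite cone, for $g(t)=t^\gamma$ with $\gamma=2^{1-n}$, $n\ge2$.* This is a chain of the kind used by Sturm [13]. Take $K_0:=S^n_+$, $u(X):=X_{n-1,n}$ and

$$\mathcal L_0:=\{X:\ X_{11}=0,\ \ X_{i+1,i+1}=X_{in}\text{ for }1\le i\le n-2\}.$$

Suppose $X\succeq0$ has norm at most one and lies within $t$ of $\mathcal L_0$. Then $X_{11}\le t$ and $X_{i+1,i+1}\le\sqrt{X_{ii}}+Ct$ for $i\le n-2$. Hence $X_{ii}\le Ct^{2^{1-i}}$ for $i<n$, and every entry other than $X_{nn}$ is at most $Ct^\gamma$ in absolute value. This gives (a) and (b).

For (c), put $w_n:=1$ and $w_i:=t^{2^{-i}}$ for $i<n$. Let $h(t)$ be the matrix $ww^T$ with its $(1,1)$ entry, which equals $t$, replaced by zero.

In either case we form two problems:

$$\text{(I)}\quad\min\{0:\ x\in K_0\cap\mathcal L_0,\ u(x)=1\},$$

$$\text{(G)}\quad\min\{\xi:\ x\in K_0\cap\mathcal L_0,\ \xi\ge0,\ u(x)+\xi=1\}.$$

By (a), problem (I) is infeasible, and (G) has the attained optimal value $p^*=1$.

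**Theorem 5** *For both problems, $\zeta\asymp\mu g(\lambda/\mu)$. Every regular point of (I) satisfies $\tau\asymp\zeta$. Every regular point of (G) satisfies*

$$0\le v\le C\mu/\zeta^2,\qquad\kappa/\tau\le C\mu/\zeta^2.$$

**Proof:**
Both problems have the error modulus of $(K_0,\mathcal L_0)$, so $\psi\le Cg$. Evaluating $u$ at the projection of $h(t)$ onto $K_0$ and using (a), we get $g(t)-Ct\le C\psi(t)$. Since $\psi(t)\ge t$, it follows that $\psi\asymp g$.

Choose $a>0$ such that, for every starting point of size $\lambda$, the ball of radius $a\lambda$ about $x_0$ lies in $K$. Put $h:=a\mu\,h(\lambda/\mu)$, with $\xi$-component zero in (G), and put $\rho:=a\mu\,g(\lambda/\mu)\asymp\zeta$. Then

$$x_0+h\in K,\qquad Ah=\rho b,\qquad\langle c,h\rangle=0,\qquad\|h\|+\rho\le C\mu. \tag{6.1}$$

By (2.2) and (2.4),

$$\rho\langle b,y\rangle=\langle s_0,h\rangle-\langle s,h\rangle\le\langle s_0,h\rangle+\langle s,x_0\rangle\le C\mu.$$

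Substituting this in (2.3) gives

$$\kappa+\langle c,x\rangle\le C\mu/\rho. \tag{6.2}$$

In both problems $\langle c,x\rangle\ge0$. Thus $\kappa\le C\mu/\rho$, so $\tau\ge\rho/C$ by (2.6). Dividing (6.2) by $\tau$ proves the claims for (G). For (I), the opposite bound $\tau\le C\zeta$ is in Lemma 1. □

**Corollary 1** *Fix sequences $\mu_k\to\infty$ and $\lambda_k\in(0,1]$, and consider regular points with these parameters.*

1. *Let $n\ge2$. The table in Theorem 2 is valid for all problems over $S^n_+$ if and only if $\lambda_k\mu_k^{2^{n-1}-1}\to0$.*

2. *Whatever the sequences are, there is an infeasible problem over a three-dimensional cone on which the optimality test (2.8) is eventually passed for every $\epsilon>0$.*

**Proof:**
1. With $\gamma=2^{1-n}$, the condition says that $\lambda_k^\gamma\mu_k^{1-\gamma}\to0$. It is sufficient by Sturm's bound and Theorem 2. If it fails, then $\tau$ does not tend to zero on problem (I).

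2. Let $g$ be the infimum of all affine functions with nonnegative coefficients whose value at $\lambda_k/\mu_k$ is at least $\mu_k^{-1/4}$ for every $k$. Any positive intercept is allowed if the slope is large enough. So $g$ is concave and continuous, with $g(0)=0$. On the corresponding problem (I), $\tau\ge\mu^{3/4}/C$. □

Likewise, $o(\sqrt\mu)$ cannot be replaced by $O(\sqrt\mu)$ in Theorem 1. In the semidefinite problem (G) with $n\ge3$, choose $\lambda$ so that $\lambda^\gamma\mu^{1-\gamma}$ is a large fixed multiple of $\sqrt\mu$. Then $v\le\frac12$, although $p^*=1$.

### 6.2 Fixed starting points

Any two fixed starting points have size $\lambda=1$ for suitable $\mathcal X$ and $\mathcal S$. The choice between them changes very little.

**Proposition 2** *Let $z$ and $z'$ be regular points for two starting points of size one, possibly with different barriers, and let $\mu(z)\asymp\mu(z')$. Then*

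$$\tau\asymp\tau',\qquad\kappa\asymp\kappa',\qquad|v-v'|\le C\kappa/\tau.$$

**Proof:**
Put $B(z,z'):=\langle s,x'\rangle+\langle s',x\rangle+\kappa\tau'+\kappa'\tau$. The vectors $z-z_0$ and $z'-z_0'$ solve the same homogeneous system $(2.21)^*$. Polarizing $(2.22)^*$ gives $B(z-z_0,z'-z_0')=0$.

By Lemma 1, $\|z\|+\|z'\|\le C\mu$. Hence $\kappa\tau'+\kappa'\tau\le B(z,z')\le C\mu$. Together with (2.6), this proves the first two claims.

Next, by (2.1), (2.2) and (2.3),

$$0\le\langle s,x'\rangle\le\tau\langle c,x'\rangle-\tau'\langle b,y\rangle+C\mu\le\tau\langle c,x'\rangle-\tau'\langle c,x\rangle+C\mu.$$

Dividing by $\tau\tau'$ gives $v-v'\le C\kappa/\tau$. The other inequality is symmetric. □

Theorem 5 with $\lambda=1$ exhibits four kinds of failure. Each occurs for every fixed starting point and every barrier.

*The method never stops.* On (I) over $S^2_+$ we have $\kappa/\tau\asymp1$. For small $\epsilon$, neither test is ever passed.

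*An infeasible problem is declared solved.* On (I) over $S^3_+$ we have $\kappa/\tau\asymp\mu^{-1/2}$.

*A wrong value is reported.* On (G) with $n=3$, both $\kappa/\tau$ and $v$ are $O(\mu^{-1/2})$, although $p^*=1$ is attained.

*The verdict alternates forever.* Let $g$ interpolate $t^{1/4}$ linearly between the nodes $t_j=2^{-5^j}$, $j\ge0$, and equal $t^{1/4}$ for $t\ge\frac12$. On the three-dimensional problem (I), $\kappa/\tau\asymp t/g(t)^2$ with $t=1/\mu$. This tends to zero along $t=t_j$. It tends to infinity along $t=t_j^2$, because $g(t_j^2)\le2t_j^{5/4}$. Since $\mu$ at most doubles in one step, each test is passed infinitely often, for every $\epsilon$.

## 7 A bound on the duality gap

Shrinking the primal half of the starting point selects $p^*$, and shrinking the dual half selects $d^*$. If a single scaling serves both purposes, the two values must agree.

Assume now that $c\notin\operatorname{Im}A^T$. Let $\psi_*$ be the error modulus of the cone $K^*$ and the subspace $\mathcal L_*:=Rc+\operatorname{Im}A^T$.

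**Theorem 6** *Let $K$ be any cone as in Section 2, let $c\notin\operatorname{Im}A^T$, and let (P) and (D) both be feasible. Then*

$$p^*-d^*\le C\,\frac{\psi(t)\,\psi_*(t)}{t}\qquad\text{for all }t\in(0,1].$$

*In particular, if $\psi(t)=O(t^\gamma)$ and $\psi_*(t)=O(t^{\gamma_*})$ with $\gamma+\gamma_*>1$, then $p^*=d^*$.*

**Proof:**
Writing (D) in the form (P) interchanges $\psi$ and $\psi_*$ and preserves the gap. So we may assume that $\psi_*(t)\le\psi(t)$. Put $\lambda:=\psi_*(t)/\psi(t)$ and $\mu:=\lambda/t$. Let $z$ be the point with parameter $\mu$ on the central path from (2.5), which exists by $T^*1$. Then

$$\tau\kappa=\mu,\qquad\zeta=\mu\psi(t)=\psi_*(t)/t\ge1.$$

We repeat parts 3 and 4 of Lemma 1 on the dual side. We have $\|s\|\le C/t$, and $s-s_0\in\mathcal L_*$ by (2.2). So there is a point $\tilde s=\tilde\tau c-A^T\tilde y\in K^*$ with $\|s-\tilde s\|\le C\psi_*(t)/t=C\zeta$. Since $c$ and the rows of $A$ are linearly independent, $|\tau-\tilde\tau|+\|y-\tilde y\|\le C\zeta$.

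We claim that $\langle b,\tilde y\rangle\le\tilde\tau d^*$. For $\tilde\tau>0$, the vector $\tilde y/\tilde\tau$ is dual feasible. For $\tilde\tau\le0$ and any dual feasible $\hat y$, the vector $\tilde y-\tilde\tau\hat y$ is a recession direction of (D). Hence $\langle b,\tilde y\rangle\le\tilde\tau\langle b,\hat y\rangle$, and we let $\langle b,\hat y\rangle\to d^*$.

It follows that $\langle b,y\rangle\le\tau d^*+C\zeta$. Combining this with (2.3) and (3.5), we obtain

$$2\sqrt{(p^*-d^*)\mu}\le\kappa+(p^*-d^*)\tau\le C\zeta.$$

Finally, $\zeta^2/\mu=\psi(t)\psi_*(t)/t$. □

A linear error bound on either side, which Slater's condition provides, is the extreme case of this theorem.

The strict inequality $\gamma+\gamma_*>1$ cannot be relaxed for any $\gamma\in(0,1)$. Take (G) over the three-dimensional cone with $g(t)=t^\gamma$. The dual of that cone is given by $s_1,s_3\ge0$ and

$$|s_2|\le(s_1/\gamma)^\gamma\,(s_3/(1-\gamma))^{1-\gamma},$$

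and $\mathcal L_*=\{s_3=0\}$. Hence $\psi\asymp t^\gamma$ and $\psi_*\asymp t^{1-\gamma}$. Every dual feasible point has $s_2=0$, so $d^*=0$, while $p^*=1$.
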